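# The critical dimension for clustering inference in multiple groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homogeneity test of Bello, Valk and Cybis maximizes a standardized U-statistic over all partitions of $n$ observations in $\mathbb R^L$. Its critical value is computed as if different partitions gave independent statistics. We ask how large $L/n$ must be for this calibration to control the Type I error, and how the answer depends on the number $K$ of groups. For Gaussian noise and large $K$, the limiting error jumps from one to zero at

$$L/n\sim C\,K^{5-4\sqrt2}(\log K)^{3+\sqrt2},$$

with an explicit constant $C\approx4.72$. Thus searching over more groups eventually requires fewer dimensions. For three groups, the error tends to one even when $L=25n$, well above the empirical guideline $L\ge10n$. The proof also gives the second-order term of the ground state energy of the balanced Potts spin glass with many colors.

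## 1 Introduction

A clustering algorithm returns groups even when it is applied to pure noise. To decide whether the best partition of a sample is significant, one must know how good the best partition of noise would be. This is a maximum of exponentially many dependent variables.

Cybis et al. (2018) and Valk and Cybis (2020) treat this problem for two groups, using the statistic $B_n$ of Pinheiro et al. (2009). Bello et al. (2021) treat three groups and suggest an extension to $K$ groups. These tests regard the standardized statistics as independent standard normals, as in the random energy model of Derrida (1981). In their simulations, Bello et al. report difficulties with the Type I error only when $L<10n$. The calibration makes two errors of opposite sign. Ignoring dependence raises the critical value, while ignoring skewness lowers it. Which error prevails?

Related maxima have been studied by several methods. Łuksza et al. (2010) use replicas to assess the significance of one cluster. For detecting a mixture of many Gaussians, Banks et al. (2018) obtain first and second moment bounds that differ by a factor $\sqrt2$. The estimation threshold in that model was predicted by Lesieur et al. (2016) and justified by Miolane (2017). Variational formulas are known for the Potts spin glass (Panchenko, 2018; Bates and Sohn, 2024), which corresponds to $L=\infty$. They were recently obtained for the Hopfield model (Camilli et al., 2026; Ali et al., 2026), a close relative of the case $K=2$. The question above requires more than the leading order in $K$, since to that order the calibration turns out to be correct.

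Our work determines the next order. Put

$$p_K=\frac{\Gamma(2-\sqrt2)}{\sqrt2-1}\,\frac{K^{-(3-2\sqrt2)}}{(4\pi\log K)^{1/\sqrt2}},\qquad \rho_K=\frac{16(\log K)^3}{9Kp_K^2}=C\,K^{5-4\sqrt2}(\log K)^{3+\sqrt2}.\tag{1}$$

Theorem 1 shows that the ratio of the test statistic to its critical value is

$$1+\frac{p_K}{2\log K}\left(\sqrt{\frac{\rho_Kn}{L}}-1+o(1)\right),$$

where $n\to\infty$ first and then $K\to\infty$. Hence $\rho_K$ is the critical ratio.

The upper bound counts local optima, an idea used by Bray and Moore (1980) and Gamarnik and Li (2018). The main work is to prove that this count is sharp. We plant a local optimum in the noise. If noise did not already contain equally good partitions, the planted one could be recovered from less information than is needed to describe it. The argument borrows planting (Achlioptas and Coja-Oghlan, 2008), overlap gaps (Gamarnik et al., 2021) and the blowing-up principle (Ahlswede et al., 1976).

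Section 2 describes the test and gives three preliminary lemmas. Section 3 finds the critical dimension for many groups, and Section 4 gives bounds for every $K$. Section 5 applies the results to two and three groups and to the Potts spin glass. Section 6 discusses their scope.

## 2 Methods

### 2.1 U-statistics based test for $K$ groups

Let $X_1,\dots,X_n$ be independent $N(0,I_L)$ vectors, forming the rows of a matrix $X$. We use the kernel $\phi(x,y)=|x-y|^2$. A labeling $\tau\in\{1,\dots,K\}^n$ defines groups $G_a^\tau$ with sizes $n_a$ and means $\bar X_a$. Let $U^{(a)}$ be the average of $\phi$ over distinct pairs within group $a$, and $U^{(a,b)}$ its average between groups $a$ and $b$. Then

$$B_n=\sum_{a<b}\frac{n_an_b}{n(n-1)}\left\{2U^{(a,b)}-U^{(a)}-U^{(b)}\right\}.$$

All groups are nonempty, and one may have size one. If $n_a=1$, then $U^{(a)}$ is replaced by $U^{(b)}$ in the term for the pair $\{a,b\}$. For $K=3$ this is the extended statistic of Bello et al. (2021).

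Let $T_n$ be the maximum of $B_n/\sqrt{\operatorname{Var}(B_n)}$ over the $n^*$ admissible partitions. The test of level $\alpha\in(0,1)$ rejects when $\Phi(T_n)^{n^*}>1-\alpha$. Since $\log n^*\sim n\log K$, its critical value is

$$(1+o(1))\sqrt{2n\log K}.\tag{2}$$

The Gumbel version of the test also satisfies (2). We use the exact null variances. The conclusions persist for any estimates whose ratios to these variances tend to one in probability, uniformly over partitions.

Throughout, $K$ is fixed as $n\to\infty$, and $n=O(L)$. Write

$$\ell=\log K,\qquad p=p_K,\qquad N=n/K,\qquad \Delta=\sqrt L\log n .$$

The symbols $O$ and $o$ refer to $n\to\infty$ and may depend on $K$. The symbols $O_*$ and $o_*$ refer to $K\to\infty$, uniformly in the permitted $L$, for $n$ sufficiently large. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. The operator norm is $\|\cdot\|$.

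Let $W=XX^\top-LI$. The Chernoff bound for Gaussian quadratic forms gives, for symmetric $M$,

$$\mathbb P\left(|\operatorname{tr}(MW)|>2\|M\|_F\sqrt{Lt}+2\|M\|t\right)\le2e^{-t}.\tag{3}$$

Put $e_0=n^{-1/2}\mathbf 1$. By (3) and the standard bounds on Gaussian singular values, the following event holds w.h.p.:

$$\mathcal E=\left\{\max_{i,j}|W_{ij}|\le\Delta,\quad|e_0^\top We_0|\le\Delta,\quad\|W\|\le3\sqrt{nL}+2n\right\}.$$

### 2.2 Reduction of $B_n$ to a sum of squares

Let $E_\tau$ be the matrix with columns $e_a=n_a^{-1/2}\mathbf 1_{G_a^\tau}$, and let $P_\tau=E_\tau E_\tau^\top$. Define

$$Q(\tau)=\|E_\tau^\top X\|_F^2=\sum_an_a|\bar X_a|^2=KL+\operatorname{tr}(P_\tau W).$$

Let $Q_{\max}$ be its maximum over labelings with nonempty groups. Maximizing $Q$ is the $K$-means problem.

**Lemma 2.1.** *On $\mathcal E$, uniformly over admissible $\tau$,*

$$\frac{B_n}{\sqrt{\operatorname{Var}(B_n)}}\le\frac{(Q(\tau)-KL)_+}{\sqrt{2(K-1)L}}+o(\sqrt n).$$

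*If all groups have at least $\sqrt n$ elements, equality holds with the positive part removed.*

*Proof.* Let $W^\circ$ be $W$ with its diagonal set to zero. Put $c_a=n_a/(n_a-1)$ and $c_0=n/(n-1)$. For $i\ne j$ we have $\phi(X_i,X_j)=2L+W_{ii}+W_{jj}-2W_{ij}$. If there is no singleton, substitution gives

$$\frac n2B_n=\sum_ac_ae_a^\top W^\circ e_a-c_0e_0^\top W^\circ e_0,$$

with variance $2L(\sum_ac_a-c_0)$. If the first group is $\{1\}$, it gives

$$\frac n2B_n=W_{11}-\frac1{n-1}\sum_{i>1}W_{ii}+c_0\Big(\sum_{a\ge2}c_ae_a^\top W^\circ e_a-e_0^\top W^\circ e_0\Big),$$

with variance $2L\{c_0+c_0^2(\sum_{a\ge2}c_a-1/c_0)\}$.

On $\mathcal E$ we have $|e_a^\top W^\circ e_a|\le(n_a-1)\Delta$. Hence both expressions equal $Q(\tau)-KL+O(\Delta)$, which is $O(\sqrt{nL})$. Both variances are at least $2L(K-1)$, and the first is asymptotic to this value when all $n_a\ge\sqrt n$. ∎

### 2.3 Local optimality

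At a maximizer, no observation prefers another group. The first lemma below identifies $p_K$ as the probability of such a preference. Its exponent is the classical error exponent for orthogonal signals (Gallager, 1968).

**Lemma 2.2.** *Let $g_0,g_1,\dots$ be independent standard normals. If $K'/K\to1$, $\varrho=\frac12+o_*(1/\ell)$ and $t=\sqrt{2\ell}\,(1+o_*(1/\ell))$, then*

$$\mathbb P\Big(\sqrt\varrho\,g_0+\sqrt{1-\varrho}\max_{1\le j\le K'}g_j>t\Big)=(1+o_*(1))\,p.$$

*Proof.* Put $\kappa=\sqrt2-1$, $a=\sqrt{2\ell}$, $b=a-\log(4\pi\ell)/(2a)$ and $\bar\Phi=1-\Phi$. The variable $\zeta=a(\max_jg_j-b)$ converges to the Gumbel law. For large $K$ and all $z\ge0$,

$$\mathbb P(\zeta>z)\le K'\bar\Phi(b)e^{-zb/a}\le2e^{-3z/4}.$$

The required probability is $\mathbb E\bar\Phi(y-c\zeta/a)$, where $c=\sqrt{(1-\varrho)/\varrho}$ and

$$y=t/\sqrt\varrho-cb=\kappa a+\{\tfrac12\log(4\pi\ell)+o_*(1)\}/a.$$

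The ratio $\bar\Phi(y-cz/a)/\bar\Phi(y)$ tends to $e^{\kappa z}$ locally uniformly. By log-concavity of $\bar\Phi$, it is at most $1+e^{z/2}$ for large $K$. Uniform integrability shows that the probability is asymptotic to $\Gamma(1-\kappa)\bar\Phi(y)$. Finally,

$$\bar\Phi(y)\sim\kappa^{-1}K^{-\kappa^2}(4\pi\ell)^{-(1+\kappa)/2}.\qquad∎$$

For a fixed $\tau$, the following quantities are functions of $Y=E_\tau^\top X$:

$$w_{ab}=\frac{\bar X_b-\bar X_a}{|\bar X_b-\bar X_a|},\qquad t_{ab}=\frac{|\bar X_b-\bar X_a|^2-L/n_a-L/n_b}{2|\bar X_b-\bar X_a|}.$$

**Lemma 2.3.** *Given $Y$, let $J$ be a set of groups with $n_a\ge N/2$ and $|\bar X_a-\bar X_b|^2\ge L/n$ for distinct $a,b\in J$. Let $\pi_a$ be the probability that an independent $g\sim N(0,I_L)$ satisfies $\langle g,w_{ab}\rangle\le t_{ab}$ for all $b\in J\setminus\{a\}$. Then, uniformly,*

$$\Pi_\tau(Y):=\mathbb P\left(\mathcal E,\ Q(\tau)=Q_{\max}\mid Y\right)\le2\prod_{a\in J}(\pi_a+o(1))^{n_a}.$$

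*Proof.* At a maximizer, moving observation $i$ from group $a$ to group $b$ cannot reduce the within-group sum of squares. This is the condition of Hartigan (1975):

$$\frac{n_a}{n_a-1}|X_i-\bar X_a|^2\le\frac{n_b}{n_b+1}|X_i-\bar X_b|^2.$$

With $r_i=X_i-\bar X_a$, it is equivalent to

$$2\langle r_i,\bar X_b-\bar X_a\rangle\le|\bar X_b-\bar X_a|^2-(n_a^{-1}+n_b^{-1})\,c_a|r_i|^2.$$

On $\mathcal E$ we have $c_a|r_i|^2=L+O(\Delta)$. Thus $\langle r_i,w_{ab}\rangle\le t_{ab}+o(1)$ for distinct $a,b\in J$.

The residuals $r_i$ are independent of $Y$. Add one independent $N(0,I_L/n_a)$ vector to all residuals in group $a$. The resulting vectors are independent standard Gaussians. With probability at least $1/2$, the added vectors have projections at most $n^{-1/4}$ on the relevant $w_{ab}$. The bound follows, since changing the thresholds by $o(1)$ changes $\pi_a$ by $o(1)$. ∎

## 3 Homogeneity test for many groups

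Fix $\varepsilon\in(0,1)$, and assume in this section that $L\ge\varepsilon\rho_Kn$. For $0\le\vartheta\le2$, define $u(\vartheta)>0$ by

$$\frac{KL}2\{u-\log(1+u)\}=n(\ell-\vartheta p).\tag{4}$$

Put $u_0=2\sqrt{n\ell/(KL)}$. By (1), $u_0=\frac{3p}{2\ell}\sqrt{\rho_Kn/L}=O_*(p/\ell)$. Expanding (4) gives

$$\frac{u(\vartheta)}{u_0}=1+\frac p{2\ell}\left(\sqrt{\frac{\rho_Kn}L}-\vartheta+o_*(1)\right).\tag{5}$$

The ordinary union bound corresponds to $\vartheta=0$. We show that the maximum corresponds to $\vartheta=1$.

### 3.1 The upper bound

**Lemma 3.1.** *Fix $0<\vartheta<1$. For all large $K$, w.h.p. $Q_{\max}<KL(1+u(\vartheta))$.*

*Proof.* Write $u=u(\vartheta)$. Sum over the possible maximizers, and change the variance of the entries of $Y$ from $1$ to $1+u$. On $\{\|Y\|_F^2\ge KL(1+u)\}$, the old density is at most $e^{-n(\ell-\vartheta p)}$ times the new one. Therefore

$$\mathbb P\left(\mathcal E,\ Q_{\max}\ge KL(1+u)\right)\le e^{\vartheta pn}\,\mathbb E\,\Pi_\tau(Y).\tag{6}$$

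On the right, $\tau$ is uniform on all $K^n$ labelings, and $Y$ independently has i.i.d. $N(0,1+u)$ entries. We set $\Pi_\tau=0$ if a group is empty.

Write $Y_a$ for the rows of $Y$. We claim that, outside probability $\exp(-cn/\ell^6+o(n))$ with $c>0$ absolute, there is a set $J$ of at least $K(1-4/\ell)$ groups such that

$$|n_a/N-1|\le\ell^{-2},\qquad|\langle Y_a,Y_b\rangle-(1+u)L1_{a=b}|\le uL\ell^{-2}\qquad(a,b\in J).\tag{7}$$

If $K/\ell$ groups violate the first condition, the empirical label distribution is at total variation distance at least $\ell^{-3}/2$ from uniform. Hoeffding's inequality gives the claimed bound for this event.

Each violation of the second condition has probability at most $2\exp(-cN/\ell^3)$, by (3). Violations on disjoint sets of indices are independent. So, outside probability $\exp(-cn/\ell^4+o(n))$, there are fewer than $K/\ell$ diagonal violations and fewer than $K/\ell$ disjoint violating pairs. Delete the violating groups and the endpoints of a maximal family of disjoint violating pairs. This proves the claim.

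From (7), for distinct $a,b,b'\in J$,

$$t_{ab}=\sqrt{2\ell}\,(1+O_*(\ell^{-2})),\qquad\langle w_{ab},w_{ab'}\rangle=\tfrac12+O_*(\ell^{-2}).$$

By Slepian's inequality, raising all these correlations to a common value can only increase $\pi_a$. Lemma 2.2 then gives $\pi_a\le1-(1-o_*(1))p$. The groups in $J$ contain $(1-o_*(1))n$ observations, and $p=o_*(\ell^{-6})$. Thus Lemma 2.3 yields $\mathbb E\Pi_\tau(Y)\le e^{-(1-o_*(1))pn}$, and (6) tends to zero. ∎

### 3.2 Planting a local optimum

Suppose that $K$ divides $n$. Let $\Sigma$ be the set of labelings with all groups of size $N$, and let $F(X)=\max_{\tau\in\Sigma}\sqrt{Q(\tau)}$. Fix $1<\vartheta<2$, and put $\vartheta'=(1+\vartheta)/2$ and $u=u(\vartheta')$. We will obtain a contradiction from the assumption that, along a subsequence, the null expectation satisfies

$$\mathbb EF\le\sqrt{KL(1+u(\vartheta))}.\tag{8}$$

Let $\gamma$ be the standard Gaussian law on $\mathbb R^K$, and write $y_-=\max(-y,0)$. Define

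$$m_a(x)=2\sqrt\ell-\frac2\ell+x_a-\max_{b\ne a}x_b,\qquad\lambda_a(dx)=z^{-1}e^{-m_a(x)_-\log n}\,\gamma(dx),$$

where $z$ is the normalizing constant. The quantity $m_a$ will be the margin by which an observation prefers its own group. By Lemma 2.2,

$$1\ge z\ge\gamma(m_a\ge0)=1-(1+o_*(1))p.\tag{9}$$

Choose $\sigma$ uniformly from $\Sigma$, and abbreviate $E_\sigma,P_\sigma,G_a^\sigma$ to $E,P,G_a$. Given $\sigma$, take three independent matrices:

- $Y$, of size $K\times L$, with i.i.d. $N(0,1+u)$ entries;
- $\xi$, of size $n\times K$, with independent rows $\xi_i\sim\lambda_{\sigma_i}$;
- $Z$, of size $n\times L$, with i.i.d. $N(0,1)$ entries.

With $V=Y^\top(YY^\top)^{-1/2}$, the *planted model* is

$$X=EY+(I-P)\left\{\xi V^\top+Z(I-VV^\top)\right\}.\tag{10}$$

Note that $Y=E^\top X$ and $\Xi:=(I-P)\xi=(I-P)XV$. The *Gaussian version* of the model has $\gamma$ in place of every $\lambda_a$. There the matrix in braces is standard Gaussian and independent of $Y$.

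Given $\sigma$, the density of (10) with respect to the null law is

$$f_\sigma(X)=\frac{e^{u\|Y\|_F^2/(2+2u)}}{(1+u)^{KL/2}z^n}\;\mathbb E_\zeta\exp\Big\{-\log n\sum_im_{\sigma_i}\big((\Xi+E\zeta)_i\big)_-\Big\},\tag{11}$$

where $\zeta$ is a standard Gaussian $K\times K$ matrix. The mutual information between $\sigma$ and $X$ is at most

$$\mathbb E\log f_\sigma(X)\le n(\ell-\vartheta'p)-n\log z.$$

Since $\log|\Sigma|=n\ell-o(n)$, the conditional entropy satisfies

$$H(\sigma\mid X)\ge(\vartheta'-1-o_*(1))\,pn-o(n).\tag{12}$$

We use two facts about a random vector $\xi$ whose density with respect to the standard Gaussian law is log-concave.

- **Hargé (2004).** For convex $\varphi$, $\mathbb E\varphi(\xi-\mathbb E\xi)$ is at most the Gaussian expectation of $\varphi$.
- **Brascamp and Lieb (1976).** For $c$-Lipschitz $\varphi$, $\operatorname{Var}\varphi(\xi)\le c^2$.

They apply because $m_a(\cdot)_-$ is convex. Moreover, given $\sigma$, we have $(I-P)\mathbb E\xi=0$. Hence, given $\sigma$ and $Y$, *the expectation of a convex function of $X$ is at most its expectation in the Gaussian version*.

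For a unit vector $d$, put $h(d)=d^\top Wd/(uL)$. Call a set $A$ of $N$ indices *heavy* if $h(N^{-1/2}\mathbf 1_A)\ge1-\Delta/(uL)$. Here $\Delta/(uL)=o(1)$. W.h.p.

$$\|YY^\top-(1+u)LI\|\le\Delta,\tag{13}$$

and then every planted group is heavy. Let $\delta=\ell^{-1/3}$.

**Lemma 3.2.** *Assume (8). For all large $K$, the following hold w.h.p. in the planted model.*

*(a) No heavy set $A$ has $\max_a|A\cap G_a|/N\in[\delta,1-\delta]$.*

*(b) If all groups of $\tau\in\Sigma$ are heavy, then $|G_a^\tau\cap G_b|>\delta N$ for some $a,b$.*

*(c) Every $\tau\in\Sigma$ with $\max_a|G_a\setminus G_a^\tau|\le2\delta N$ and $Q(\tau)\ge Q(\sigma)-2K\Delta$ differs from $\sigma$ in $o(n)$ places, uniformly in $\tau$.*

*Proof.* Condition on $\sigma$ and on $Y$ satisfying (13). Let $d$ be a unit vector and $s=|Pd|^2$. In the Gaussian version, $X^\top d\sim N(\mu,vI_L)$ with $v=1-s$ and $|\mu|^2=s(1+u)L+O(\Delta)$. For $0\le t<1/2$,

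$$\log\mathbb Ee^{t|X^\top d|^2}=\frac{t|\mu|^2}{1-2tv}-\frac L2\log(1-2tv)\le t(|\mu|^2+vL)+\frac{t^2(2v|\mu|^2+v^2L)}{1-2t}.$$

Take $t=\beta u/2$ with $0\le\beta\le1$, and put $\Lambda=u^2L/4=N(\ell+O_*(p))$. We obtain

$$\log\mathbb Ee^{2\beta\Lambda h(d)}\le\Lambda\{2\beta s+(1+3u)\beta^2(1-s^2)\}+o(n).\tag{14}$$

If $d_1,\dots,d_K$ have orthogonal projections $(I-P)d_j$, the vectors $X^\top d_j$ are independent, so the bounds (14) add. By convexity, (14) and its summed form also hold in the planted model. In particular, for $s<1$ and $0\le y\le1-s^2$,

$$\mathbb P(h(d)\ge s+y)\le\exp\Big\{-\frac{\Lambda y^2}{(1+3u)(1-s^2)}+o(n)\Big\}.\tag{15}$$

*(a)* Put $x_a=|A\cap G_a|/N$ and $x=\max_ax_a\in[\delta,1-\delta]$. Let $w$ be the sum of those $x_a$ that are at least $1/\ell$. Then $w\ge x$ and $s=\sum x_a^2\le xw+1/\ell$. The number of sets with these proportions is at most

$$\exp\Big\{N\sum_ax_a\log(e/x_a)\Big\}\le\exp\{N((1-w)\ell+\log\ell+2)\}.$$

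By (15), each is heavy with probability at most $\exp\{-N(\ell\frac{1-xw}{1+xw}-3)\}$. Now

$$\frac{1-xw}{1+xw}-(1-w)=\frac{w(1-2x+xw)}{1+xw}\ge\frac{x(1-x)^2}2\ge\frac{\delta^2}4.$$

Since $\ell\delta^2/\log\ell\to\infty$, the expected number of such heavy sets is exponentially small. There are only polynomially many vectors $(x_a)$, which proves (a).

*(b)* Let $R_{ab}=|G_a^\tau\cap G_b|/N$, and suppose that all $R_{ab}\le\delta$. Put

$$q=\frac1K\sum_{a,b}R_{ab}^2=\frac{\operatorname{tr}(P_\tau P)}K,\qquad \mathcal I=\frac1K\sum_{a,b}R_{ab}\log(KR_{ab}).$$

At most $e^{n(\ell-\mathcal I)}$ labelings have overlap matrix $R$. Choose an orthonormal basis $d_1,\dots,d_K$ of the range of $P_\tau$ that diagonalizes $P_\tau PP_\tau$. Then the $(I-P)d_j$ are orthogonal and $\sum|Pd_j|^2=Kq$. If all groups of $\tau$ are heavy, then $\sum h(d_j)\ge K-o(1)$. By the summed form of (14) with $\beta=1$, this has probability at most $\exp\{-K\Lambda(1-2q-3u)+o(n)\}$. Hence, w.h.p., all such $\tau$ satisfy

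$$\mathcal I\le2\ell q+O_*(p).$$

We can write $\mathcal I=K^{-2}\sum\psi(KR_{ab})$, with $\psi(y)=y\log y-y+1\ge0$. An entry $R_{ab}\ge K^{-1/2}$ has $\psi(KR_{ab})\ge KR_{ab}\ell/3$. It follows that $q\le K^{-1/2}+3\delta\mathcal I/\ell$. Combining the two inequalities gives $q\le q_0$, for a deterministic $q_0=o_*(p/\ell)$.

It remains to exclude labelings with $q\le q_0$. Remove the conditioning on $Y$ and consider the Gaussian version. There $X$ has the law of $(I+\theta P)Z$, where $(1+\theta)^2=1+u$. Thus

$$Q(\tau)=\|E_\tau^\top Z\|_F^2+uKLq+\operatorname{tr}\{M_\tau(ZZ^\top-LI)\},$$

where $M_\tau=\theta(P_\tau P+PP_\tau)+\theta^2PP_\tau P$. We have $\|M_\tau\|\le u$ and $\|M_\tau\|_F\le u\sqrt{Kq}$. Apply (3) with $t=2n\ell$ and take a union bound. W.h.p., for all $\tau$ with $q\le q_0$,

$$Q(\tau)\le F(Z)^2+uKL\left(q_0+u_0\sqrt{2q_0}+u_0^2\right)=F(Z)^2+o_*(p/\ell)\,uKL.$$

The function $F$ is 1-Lipschitz, so (8) gives $F(Z)^2\le KL(1+u(\vartheta))+O(\Delta)$ w.h.p. By (5),

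$$u-u(\vartheta)=(\vartheta-\vartheta'+o_*(1))\,\frac{up}{2\ell}.$$

So there is $c>0$, depending on $K$, such that w.h.p. in the Gaussian version

$$F_0(X):=\max_{\tau:\,q\le q_0}\sqrt{Q(\tau)}\le\sqrt{KL(1+u)}-c\sqrt n.\tag{16}$$

The function $F_0$ is convex and 1-Lipschitz. Given $Y$, it has variance at most one in both models, and its planted mean is at most its Gaussian mean. Therefore (16), with $c/2$ in place of $c$, holds w.h.p. in the planted model. A labeling whose groups are all heavy has $Q(\tau)\ge KL(1+u)-K\Delta$, which this excludes.

*(c)* Write $m_i=m_{\sigma_i}(\xi_i)$. The density of $\lambda_a$ with respect to $\gamma$ is at most $1/z\le2$. This gives $\mathbb E(m_i)_-\le1/\log n$. By Cauchy–Schwarz, the mean of $\lambda_a$ has norm at most $(1/z-1)^{1/2}=O_*(\sqrt p)$. Considering the events $\max_bx_b>1.6\sqrt\ell$ and $x_a<-0.2\sqrt\ell$, we also get

$$\lambda_a(m_a<\sqrt\ell/10)\le2(K^{-0.28}+K^{-0.02}).$$

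Consequently, w.h.p.:

- $\sum_i(m_i)_-=o(n)$ and $\|\xi\|_F=O(\sqrt n)$;
- each group average of the $\xi_i$ has norm $O_*(\sqrt p)$;
- each group has at most $K^{-1/60}N$ indices with $m_i<\sqrt\ell/10$.

Let $k_a=|G_a\setminus G_a^\tau|$. For $k_a>0$, put $d_a=(\mathbf 1_{G_a^\tau}-\mathbf 1_{G_a})/\sqrt{2k_a}$, so that $|Pd_a|^2\le k_a/N$. There are at most $\exp\{2\eta N\log(eK/\eta)\}$ possible vectors $d_a$ with $k_a\le\eta N$. Apply (15) and a union bound with $(\eta,y)=(2\delta,1/200)$, and again with $(\eta,y)=(2K^{-1/60},\ell^{-2})$. W.h.p., for all $\tau$ under consideration,

$$h(d_a)\le1/100,\qquad\text{and}\qquad h(d_a)\le2\ell^{-2}\ \text{ if }k_a\le2K^{-1/60}N.\tag{17}$$

By (10) and (13),

$$WE=E(YY^\top-LI)+\Xi(YY^\top)^{1/2}=uLE+\sqrt{(1+u)L}\;\Xi+O(\Delta),$$

with the error measured in Frobenius norm. Put $b_0=u\sqrt{L/((1+u)N)}=2\sqrt\ell+O_*(p)$. Expanding the quadratic form $Q$ gives

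$$\frac{Q(\tau)-Q(\sigma)}{2\sqrt{(1+u)L/N}}=\sum_{a:\,k_a>0}\Big\{k_ab_0h(d_a)-\sum_{i\in G_a\setminus G_a^\tau}(b_0+\Xi_{ia}-\Xi_{i\tau_i})\Big\}+o(n).$$

Each term of the inner sum is at least $m_i+1/\ell$. At a total cost of $o(n)$, we may replace it by $(m_i)_++1/\ell$.

If $k_a\le2K^{-1/60}N$, the resulting expression in braces is at most $k_a(6\ell^{-3/2}-1/\ell)$, by (17). Otherwise at least half of the moved indices have $m_i\ge\sqrt\ell/10$, and it is at most $k_a\sqrt\ell\,(3/100-1/20)$. In both cases it is at most $-k_a/(2\ell)$. The left side is at least $-o(n)$, so $\sum k_a=o(n)$. ∎

### 3.3 The lower bound

**Lemma 3.3.** *Fix $1<\vartheta<2$. For all large $K$, w.h.p. some labeling with group sizes $N+O(1)$ has*

$$Q(\tau)\ge KL(1+u(\vartheta))-o(\sqrt{nL}).$$

*If $K$ divides $n$, it can be taken in $\Sigma$.*

*Proof.* Let $K$ divide $n$, and assume (8) along a subsequence. We show that $H(\sigma\mid X)=o(n)$ in the planted model, contradicting (12).

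*Step 1: a posterior sample finds some group.* Let $\pi_X(\tau)\propto f_\tau(X)$ be the posterior law of $\sigma$. Let $\mathcal N_a$ be the set of $\tau\in\Sigma$ having a group that shares more than $(1-\delta)N$ indices with $G_a$.

If $\tau$ is drawn from $\pi_X$, then $(\tau,X)$ has the law of $(\sigma,X)$. So w.h.p. all groups of $\tau$ are heavy. Parts (a) and (b) of Lemma 3.2 give $\pi_X(\bigcup_a\mathcal N_a)\to1$ in probability. By symmetry, for every $a$ and large $n$,

$$\mathbb P\left(\pi_X(\mathcal N_a)\ge\frac1{2K}\ \Big|\ \sigma\right)\ge\frac1{2K}.\tag{18}$$

*Step 2: concentration extends this to all groups.* For $c>0$, let $\Omega$ be the set of $X$ such that $\|X\|\le\sqrt L/c$ and every $E_\tau^\top X$, $\tau\in\Sigma$, has least singular value at least $c\sqrt L$.

That singular value is at least $K^{-1/2}$ times the smallest distance from a row to the span of the other rows. Under the null, each squared distance is $\chi^2_{L-K+1}$. Hence, for any $C'$, a sufficiently small $c$ makes the null probability of $\Omega^c$ at most $e^{-C'n}$. The null second moment of $f_\sigma$ is at most $z^{-2n}(1-u^2)^{-KL/2}=e^{O(n)}$. By Cauchy–Schwarz, we can fix $c$ so that $\Omega$ holds w.h.p. in the planted model.

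All Lipschitz constants below refer to Frobenius norms. The map $M\mapsto M^{-1/2}$ is Lipschitz on $\{c^2I\preceq M\preceq c^{-2}I\}$. Therefore, on $\Omega$ and for every labeling, $V$ is an $O(L^{-1/2})$-Lipschitz function of $Y$, and $\Xi$ is an $O(1)$-Lipschitz function of $X$. Since $u\sqrt L=O(\sqrt n)$, formula (11) shows that every $\log f_\tau$ is $O(\sqrt n\log n)$-Lipschitz on $\Omega$. The same then holds for $\log\pi_X(\mathcal N_a)$.

Likewise, (10) is an $O(1)$-Lipschitz function of $(Y,\xi,Z)$ on the set where $X\in\Omega$ and $\|\xi\|+\|Z\|=O(\sqrt L)$. This set has probability tending to one. Extend $\log\pi_X(\mathcal N_a)$ from it to a globally Lipschitz function of $(Y,\xi,Z)$. By the Brascamp–Lieb inequality, the extension has variance $O(n\log^2n)$ given $\sigma$. Together with (18), this implies that w.h.p.

$$\pi_X(\mathcal N_a)\ge e^{-n^{2/3}}\quad\text{for all }a.\tag{19}$$

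*Step 3: a short description of $\sigma$.* Draw a list $\mathcal L$ of $\lceil e^{n^{3/4}}\rceil$ independent samples from $\pi_X$, independently of $\sigma$ given $X$. By (19), w.h.p. the list contains, for every $a$, a group $\widehat G_a$ with $|\widehat G_a\cap G_a|>(1-\delta)N$. Let $\mathcal J$ record the positions of these $K$ groups, with arbitrary positions on failure. Then $H(\mathcal J)=O(n^{3/4})$.

Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $(X,\mathcal L,\mathcal J)$. W.h.p. both labelings are close to the sets $\widehat G_a$, and both satisfy (13). Lemma 3.2(c) shows that w.h.p. they differ in $o(n)$ places. Counting the labelings in a Hamming ball gives $H(\sigma\mid\sigma')=o(n)$. Hence

$$H(\sigma\mid X)=H(\sigma\mid X,\mathcal L)\le H(\mathcal J)+H(\sigma\mid X,\mathcal L,\mathcal J)\le H(\mathcal J)+H(\sigma\mid\sigma')=o(n).$$

This is the required contradiction.

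Thus (8) fails for all large $n$. Since $\operatorname{Var}F\le1$ under the null, the lemma follows when $K$ divides $n$. Otherwise, omit fewer than $K$ observations and afterwards assign them arbitrarily. Each $e_a$ changes by $O(n^{-1/2})$, so on $\mathcal E$ the value of $Q$ changes by $O(\sqrt L)$. ∎

### 3.4 The critical dimension

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there is $K_0$ such that the following holds for each $K\ge K_0$ and each sequence $L\ge\varepsilon\rho_Kn$. Under the null hypothesis,*

$$\frac{T_n}{\sqrt{2n\log K}}=1+\frac{p_K}{2\log K}\left(\sqrt{\frac{\rho_Kn}L}-1+R_n\right),\qquad\mathbb P(|R_n|\le\varepsilon)\to1.$$

*At every fixed level $\alpha$, the Type I error tends to*

$$\begin{cases}1,&\text{if }\ \varepsilon\rho_Kn\le L\le(1-\varepsilon)\rho_Kn,\\[2pt]0,&\text{if }\ L\ge(1+\varepsilon)\rho_Kn.\end{cases}$$

*Proof.* Apply Lemma 3.1 with $\vartheta=1-\varepsilon/10$ and Lemma 3.3 with $\vartheta=1+\varepsilon/10$. By Lemma 2.1, w.h.p. $T_n/\sqrt{2n\ell}$ lies, up to $o(1)$, between the two corresponding values of

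$$\sqrt{\frac K{K-1}}\;\frac{u(\vartheta)}{u_0}.$$

Since $1/K=o_*(p/\ell)$, equation (5) gives $|R_n|\le\varepsilon/5$ w.h.p. The quantity $\sqrt{\rho_Kn/L}-1$ is at least $\varepsilon/2$ in the first range of $L$, and at most $-\varepsilon/4$ in the second. Comparison with (2) finishes the proof. ∎

In this expansion, the square root is the effect of skewness and the term $-1$ is the effect of dependence between partitions.

## 4 Homogeneity test for any number of groups

For small $K$ we use the following case of Theorem 3.1 of Montanari and Zhou (2024). Suppose that $L/n\to\rho\in(0,\infty)$. Let $\mathsf B$ be a standard Brownian motion in $\mathbb R^r$. Let $C_s$ be a progressively measurable matrix process with $\mathbb EC_sC_s^\top\preceq\rho I$, and let $\omega$ be deterministic with $\int_0^1\omega^2=1$. Then there are data-dependent $L\times r$ matrices $O_n$ with orthonormal columns such that the empirical law of the $O_n^\top X_i$ converges weakly, in probability, to the law of

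$$\Theta=\int_0^1\omega(s)(I+C_s)\,d\mathsf B_s.$$

Take $r=K-1$, and let $v_1,\dots,v_K\in\mathbb R^r$ be the vertices of a centered regular simplex with $|v_a|^2=r$. Let $v(x)$ be the vertex nearest to $x$. For standard Gaussian vectors $g,g'$ with cross-covariance $tI$, put

$$q(t)=r^{-1}\,\mathbb E\langle v(g),v(g')\rangle.$$

By the Hermite expansion, $q$ is a power series with nonnegative coefficients. It satisfies $q(0)=0$ and $q(1)=1$.

**Theorem 2.** *Fix $K\ge2$.*

*(a) There is a finite $\rho'$ such that the Type I error tends to zero whenever $L\ge\rho'n$.*

*(b) If $L/n\to\rho\in(0,\infty)$, then under the null hypothesis*

$$\frac{T_n}{\sqrt n}\ge\sqrt{\frac{K-1}2}\left\{2\sqrt{q'(0)}\int_0^1\sqrt{q'(t)}\,dt+\frac{q'(0)}{\sqrt\rho}\right\}-o_{\mathbb P}(1).$$

*Proof.* Let $\bar X$ be the overall mean. For fixed $\tau$, the variable $Q^\circ(\tau)=Q(\tau)-n|\bar X|^2$ has law $\chi^2_{rL}$. On $\mathcal E$ we have $Q^\circ-rL=Q-KL+O(\Delta)$.

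*(a)* Fix a small $\eta>0$. By Lemma 2.1, rejection on $\mathcal E$ forces a maximizer to satisfy $Q^\circ\ge rL+2\sqrt{rLn(\ell-\eta)}$. If $L/n$ is sufficiently large, the Chernoff bound shows that a fixed labeling does so with probability at most $e^{-n(\ell-2\eta)}$.

At most $e^{n(\ell-c)}$ labelings have a group smaller than $N/2$, where $c=c(K)>0$. For any other labeling and $L\ge100n$, the bound on $\|W\|$ in $\mathcal E$ gives $|\bar X_1-\bar X_2|^2\ge L/n$ and $t_{12}\le5\sqrt K$. These are conditions on $Y$ alone. Lemma 2.3 with $J=\{1,2\}$ therefore supplies the extra factor $2(\Phi(5\sqrt K)+o(1))^{N}$. For $\eta$ small enough in terms of $K$, both contributions to the union bound tend to zero.

*(b)* We use the martingale construction of Bass (1983). For a standard Brownian motion $\beta$ in $\mathbb R^r$, write

$$\mathbb E[v(\beta_1)\mid\beta_t]=\int_0^tA_s\,d\beta_s,\qquad A_t=\nabla_x\mathbb Ev(x+\sqrt{1-t}\,g)\big|_{x=\beta_t}.$$

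The left side has expected squared norm $rq(t)$, and $A_t$ is a martingale on $[0,1)$. A matrix commuting with all symmetries of the simplex is scalar. Therefore

$$\mathbb EA_tA_t^\top=q'(t)I,\qquad\mathbb EA_t=\chi I,\qquad\chi=\sqrt{q'(0)}=r^{-1}\mathbb E\langle v(g),g\rangle>0.$$

Change time by $s=q(t)$, and set

$$\mathsf B_{q(t)}=\int_0^t\sqrt{q'}\,d\beta,\qquad C_{q(t)}=\frac{\sqrt\rho\,A_t}{\sqrt{q'(t)}},\qquad\omega(q(t))=\frac1S\Big(\sqrt\rho+\frac\chi{\sqrt{q'(t)}}\Big),$$

where $S^2=\rho+2\chi\sqrt\rho\int_0^1\sqrt{q'}+\chi^2$. These choices meet the hypotheses of the cited theorem. By the Itô isometry,

$$\mathbb E\max_a\langle v_a,\Theta\rangle\ge\mathbb E\langle v(\beta_1),\Theta\rangle=r\int_0^1\omega(q(t))\left(\chi\sqrt{q'(t)}+\sqrt\rho\,q'(t)\right)dt=rS.$$

Label observation $i$ by the vertex nearest to $O_n^\top X_i$. The empirical second moments of these projections are bounded on $\mathcal E$, and $\mathbb E\Theta=0$. Hence

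$$\frac1n\sum_i\langle v_{\tau_i},O_n^\top(X_i-\bar X)\rangle\ge rS-o_{\mathbb P}(1).$$

This remains true after changing $O(\sqrt n)$ labels so that every group has at least $\sqrt n$ elements. By Cauchy–Schwarz, the left side is at most $\sqrt{rQ^\circ(\tau)/n}$. Thus $Q^\circ(\tau)-rL\ge nr(S^2-\rho)-o_{\mathbb P}(n)$, and Lemma 2.1 gives the result. ∎

## 5 Applications

### 5.1 The tests for two and three groups

**Corollary 1.** *Suppose that $L/n\to\rho>0$. At every fixed level, the Type I error tends to one if $K=3$ and $\rho\le25$, or if $K=2$ and $\rho\le20$.*

*Proof.* For $K=3$, the rounding formula of Goemans and Williamson (2004) and de Klerk et al. (2004) is

$$\mathbb P(v(g)=v(g'))=\frac13+\frac3{4\pi^2}\left\{\arccos^2(-t)-\arccos^2(t/2)\right\}.$$

Thus $q'(0)=27/(16\pi)$ and $q'=9\Psi/(4\pi^2)$, where

$$\Psi(t)=\frac{\arccos(-t)}{\sqrt{1-t^2}}+\frac{\arccos(t/2)}{\sqrt{4-t^2}}=\int_0^\infty\Big(\frac1{\cosh s-t}+\frac1{2\cosh s+t}\Big)ds.$$

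The integral representation shows that $\Psi$ is log-convex. So $\sqrt\Psi$ is convex, and the midpoint rule bounds its integral from below. The following intervals partition $[0,1]$, and the values are rounded down.

| Midpoint | 0.1 | 0.3 | 0.5 | 0.7 | 0.85 | 0.93 | 0.975 | 0.994 | 0.999 |
|---|---|---|---|---|---|---|---|---|---|
| Length | 0.2 | 0.2 | 0.2 | 0.2 | 0.1 | 0.06 | 0.03 | 0.008 | 0.002 |
| $\sqrt\Psi$ | 1.562 | 1.638 | 1.760 | 1.983 | 2.352 | 2.852 | 3.706 | 5.322 | 8.358 |

The table gives $\int_0^1\sqrt\Psi>1.965$. The bound in Theorem 2(b) is therefore at least $1.3752+0.5371/\sqrt\rho$. For $\rho\le25$ this is at least $1.4826$, whereas $\sqrt{2\log3}<1.4824$.

For $K=2$ we have $q(t)=\frac2\pi\arcsin t$ and $\int_0^1(1-t^2)^{-1/4}dt>1.198$. The bound is at least $(1.525+0.636/\sqrt\rho)/\sqrt2$. For $\rho\le20$ this exceeds $1.667/\sqrt2>\sqrt{2\log2}$. Both conclusions now follow from (2). ∎

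### 5.2 The Potts spin glass

Let $(g_{ij})_{i<j}$ be independent standard normals. For $n$ divisible by $K$, the balanced ground state energy is

$$M_{n,K}=n^{-3/2}\max_{\tau\in\Sigma}\sum_{i<j}g_{ij}1\{\tau_i=\tau_j\}.$$

The first moment bound is $\sqrt{(\log K)/K}$. A greedy argument for the related Max $K$-cut problem (Coja-Oghlan et al., 2006) and the second moment method (Kim, 2026) reach this order up to constant factors. We obtain the exact asymptotics of the gap, which to our knowledge has not been extracted from the variational formulas.

**Corollary 2.** *For every $\varepsilon\in(0,1)$ and all large $K$, w.h.p.*

$$\log K-(1+\varepsilon)p_K\le KM_{n,K}^2\le\log K-(1-\varepsilon)p_K.$$

*Proof.* Let $L=L(n)$ grow so quickly that $L/n\to\infty$ and, by the central limit theorem, there is a coupling with $\max_{i<j}|W_{ij}/\sqrt L-g_{ij}|\le1/n$ w.h.p. On $\mathcal E$, every $\tau\in\Sigma$ satisfies

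$$Q(\tau)-KL=\frac2N\sum_{i<j}W_{ij}1\{\tau_i=\tau_j\}+O(\Delta).$$

By (4), $u(\vartheta)\sqrt L\sim2\sqrt{n(\ell-\vartheta p)/K}$. Apply Lemmas 3.1 and 3.3 with $\vartheta=1\mp\varepsilon/2$. ∎

## 6 Discussion

For many groups, the independence calibration has the right leading term, and its validity is decided by two smaller terms. The dependence term is accounted for, to the order computed here, by moves of a single observation. Such a move improves a partition at the critical score with probability $p_K$. Its relative effect decays like $K^{-(3-2\sqrt2)}$, up to logarithms, whereas that of skewness decays like $K^{-1/2}$ at fixed $L/n$. This is why the critical ratio tends to zero. For sufficiently many groups, the test controls its error even with fewer dimensions than observations.

For three groups the message is less reassuring. The guideline $L\ge10n$ came from simulations with at most 100 observations, and Corollary 1 shows that it does not extend to large samples. The corollary concerns the exact maximum, which a local search may miss. However, the projections of Montanari and Zhou can be approximated in polynomial time, so computational difficulty does not protect the test.

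All results concern isotropic Gaussian data and squared Euclidean distance. Theorem 1 takes $n\to\infty$ before $K\to\infty$, and its error terms decay slowly, so $\rho_K$ should not be used as a numerical recommendation for small $K$. For $K=3$ we have shown that the required ratio is finite and exceeds 25. Its exact value remains open.
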